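# HOW ACCURATELY CAN SHAPLEY DATA VALUES BE RECOVERED FROM AN EXPOSURE-BIASED LOG?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that pays each data point its Shapley value needs the total absolute error of those values to be small. SHADE (Anonymous, 2026) makes KNN-Shapley values unbiased under selective exposure. We show that unbiasedness has a large cost. If relevance is bounded away from 0 and 1, *every* unbiased estimator has total error of order at least $\ln(N/K)$, for $N$ points and $K$ neighbors, although the values sum to at most one. We then determine what is achievable when relevance is Lipschitz in a known metric of doubling dimension $d$. For every point set, propensity vector, query set and $K$, we characterize the minimax error within a factor $O(d)$. The unchanged KNN-Shapley recursion attains this bound when it is run on a single regression estimate that *uses no propensities*. On large regular $D$-dimensional catalogs with comparable propensities and about $n$ exposures, the minimax error has order $n^{-1/(D+2)}(1+\ln\min\{n,N/K\})$. The minimax lower bound rests on the efficiency axiom, and an example shows that it fails for Banzhaf values.

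## 1 INTRODUCTION

Data values divide the utility of a model among its training points (Ghorbani & Zou, 2019; Jia et al., 2019). In a recommendation log, a point produces a label only if it is shown, so values computed from raw clicks reward exposure. Anonymous (2026) proposes as the proper target the *oracle valuation* $\mathbf s^\star=A\mathbf r$, where $\mathbf r$ holds the true relevance rates and $A$ is the query-averaged KNN-Shapley matrix. Their method, SHADE, applies $A$ to a doubly robust estimate of each $r_i$. They prove that it is unbiased if either nuisance model is correct, that its bias is second order otherwise, and that each entry converges to the oracle when the nuisances are consistent and the queries are many and diverse.

These guarantees leave open how much credit goes to the wrong points. With diverse queries the oracle entries themselves tend to zero, so the zero vector also converges entry by entry. We therefore study the total error $\mathbb E\|\hat{\mathbf s}-\mathbf s^\star\|_1$. Consider a million points of relevance $1/2$, with $K=10$. The oracle gives them equal shares of a total of $1/2$. We show that every unbiased estimator has total error above $6.2$, whatever the features, queries and propensities.

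Once bias is allowed, the best estimator is not evident. The matrix $A$ is dense and signed, and each value subtracts an average over many other points. Averages are where debiasing usually pays, because noise cancels in them and smoothing bias does not. One might therefore expect the best method to be tuned to both the queries and the logging policy. For Lipschitz relevance, we prove that all such tuning improves the worst-case error by at most a factor proportional to the dimension. The reason is that Shapley values conserve credit. When relevance rises in one region, the rest of the catalog loses no more than that region gains, so distant errors can be charged to local errors that no estimator avoids.

**Contributions.**

1. **Limits of unbiased valuation** (Theorem 5.1, Proposition 5.2): a lower bound for all unbiased estimators, which SHADE with true nuisances meets up to an additive $O((K\min_i\pi_i)^{-1/2})$. We also find the leading constant of the minimax error when all that is known is an outcome model with a small uniform error bound.
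2. **The minimax error of every instance** (Theorem 5.4): for Lipschitz relevance, one propensity-free estimator is within $O(d)$ of the best estimator that knows the propensities and the queries. Positivity is not required.
3. **Explicit rates** (Theorem 5.5, Corollary 5.6): on large regular catalogs, a formula for the order of the minimax error under arbitrary exposure. For comparable propensities, we identify the factor by which valuation amplifies regression error up to an additive constant.
4. **The role of efficiency** (Proposition 6.1): for Banzhaf values, the minimax lower bound fails by a polynomial factor.

## 2 Related Work

*Data valuation.* The KNN recursion is due to Jia et al. (2019). We take its matrix form, the observation model and the oracle target from Anonymous (2026), whose Remark F.1 notes empirically that an outcome model alone can rank points better than SHADE. Wang et al. (2026) prove minimax rates, which also contain a logarithm, for threshold-KNN values under specified local privacy mechanisms and bounded densities. Liu et al. (2026) give efficient plug-in estimators of a population Shapley value for smooth learners. Both address estimands and observation models different from ours.

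*Optimal recovery.* Describing minimax risk by a modulus of continuity goes back to work on linear functionals (Donoho, 1994). The closest general result is that of Juditsky & Nemirovski (2018). Under Gaussian noise, for signal sets and norms that include Lipschitz balls and $\ell_1$, they construct a linear estimator tailored to the target matrix. It is minimax up to a factor logarithmic in the problem size. For Shapley matrices our factor is $O(d)$, which is always $O(\log N)$ and is constant in fixed dimension. Our regression estimate is also the same for all matrices and exposure policies.

*Local regression and random partitions.* Our resolution function is a version of the spread function of Schmidt-Hieber & Zamolodtchikov (2022); see also Kpotufe (2011). Those papers estimate the regression function itself. Our cells adapt the random partitions of Călinescu et al. (2005), with the padding analysis of Gupta et al. (2003) and Fakcharoenphol et al. (2004). Averaging such cells into a partition of unity is an idea of Lee & Naor (2005). The lower bounds use the hypercube method of Assouad (1983) and a classical completeness argument (Lehmann & Scheffé, 1950). Our contribution is the reduction that lets these local tools handle the nonlocal Shapley operator.

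## 3 Setup: Valuation Error under Selective Exposure

The players are $X=\{1,\dots,N\}$. Point $i$ has a label $y_i\sim\mathrm{Bern}(r_i)$ and an exposure $e_i\sim\mathrm{Bern}(\pi_i)$, all independent. The log contains $(e_i,\ell_i)$ with $\ell_i=e_iy_i$. Propensities may be zero unless stated otherwise. Given an outcome model $\hat m$ and positive propensity estimates $\hat\pi$, SHADE returns $A\mathbf v^{\rm DR}$, where
$$v_i^{\rm DR}=\hat m_i+e_i(\ell_i-\hat m_i)/\hat\pi_i .$$

**KNN-Shapley.** Fix $1\le K\le N$. A query $q$ orders the points. We write $\mathrm{rk}_q(i)$ for the rank of $i$ and $(j)$ for the point of rank $j$. The utility of a coalition is $1/K$ times the sum of $v_i$ over its first $K$ members (all members, if there are fewer). Its Shapley values are (Anonymous, 2026, Lemmas E.1 and E.2)
$$(A_q^K\mathbf v)_{(i)}=\frac{v_{(i)}}N+\sum_{j>\max(i,K)}\frac{v_{(i)}-v_{(j)}}{j(j-1)}. \tag{1}$$
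For any distribution of queries, finite or not, the *KNN matrix* is $A^K=\mathbb E_qA_q^K$. Its rows sum to $1/N$, and column $j$ sums to $\mathbb P_q(\mathrm{rk}_q(j)\le K)/K$. Its diagonal and trace are
$$A^K_{ii}=\mathbb E_q\frac1{\max(K,\mathrm{rk}_q(i))},\qquad \Lambda_K:=\sum_{j=1}^N\frac1{\max(K,j)}\in\Big[\ln\frac NK,\ 1+\ln\frac NK\Big].$$

**Competitive matrices.** We call a matrix *competitive* if its off-diagonal entries are nonpositive and its column sums are nonnegative. KNN matrices are competitive. So is the Shapley matrix of any utility $\sum_{j\in S}c_j(S)v_j$ whose weights $c_j(S)\ge0$ do not increase as the coalition $S\ni j$ grows. Indeed, other players can only lower the weight of $j$, and by efficiency column $j$ sums to $c_j(X)$. This covers threshold and kernel averaging.

**Assumption 1 (Lipschitz relevance).** $X$ carries a known metric $\rho$, and $\mathbf r$ belongs to
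$$\mathcal F=\{\mathbf r\in[0,1]^N:|r_i-r_j|\le\rho(i,j)\text{ for all }i,j\}.$$

"Lipschitz" always means with constant one. Let $B(z,t)=\{j\in X:\rho(z,j)\le t\}$. Fix $d\ge1$ such that every ball $B(i,2t)$ is covered by at most $2^d$ balls $B(j,t)$, with $i,j\in X$. One can always take $d=\max(1,\log_2N)$. For $\rho=L\|\mathbf x-\mathbf x'\|^\beta$ on $\mathbb R^m$ with $0<\beta\le1$, one can take $d=O(m/\beta)$.

The minimax error is
$$\mathcal R(A)=\inf_{\hat{\mathbf s}}\sup_{\mathbf r\in\mathcal F}\mathbb E\|\hat{\mathbf s}-A\mathbf r\|_1 .$$
The infimum is over all estimators, possibly randomized, that know $\rho$, $\pi$ and $A$.

## 4 Method: Propensity-Free Value Functions

**Resolution.** For $p\in[0,1]^N$, write $p(S)=\sum_{j\in S}p_j$ and define
$$h_i(p)=\min\big\{1,\ \inf\{t>0:t^2\,p(B(i,t))\ge1\}\big\}.$$
This is the radius at which smoothing bias and sampling noise balance. Write $h=h(\pi)$ for the true resolution and $\hat h=h(e)$ for the observed one. Both are positive and Lipschitz (Appendix B.3).

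**Cells.** The following construction applies to any Lipschitz $h:X\to(0,1]$. Set $\eta=1/(250d)$. Choose *centers* greedily, each time taking the first point outside the balls $B(c,h_c/8)$ of the earlier centers, until these balls cover $X$. Draw $\theta$ uniformly from $[1/8,1/4]$ and, independently, a uniform order $\prec$ on the centers. For each center $b$, let
$$\psi_b(i)=\Big[\min\Big\{\eta h_i,\ \ \theta h_b-\rho(i,b),\ \ \min_{c\prec b}\big(\rho(i,c)-\theta h_c\big)\Big\}\Big]_+ ,$$
where an empty minimum is $+\infty$. With expectations over $(\theta,\prec)$, put
$$\sigma=\sum_b\mathbb E\psi_b,\qquad \phi_b=\mathbb E\psi_b/\sigma .$$
Lemma B.1 shows that $\sigma>0$, so the functions $\phi_b$ sum to one.

**The estimator.** Build the cells from $\hat h$. If $\hat h_b<1$, let $\bar y_b$ be the click rate among exposed points of $B(b,\hat h_b)$. Otherwise let $\bar y_b=1/2$. The estimate is
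$$\hat{\mathbf r}=\sum_b\bar y_b\,\phi_b,\qquad \hat{\mathbf s}=A\hat{\mathbf r}. \tag{2}$$
The vector $\hat{\mathbf r}$ depends only on the log and the metric. In the terminology of Anonymous (2026), this is a direct method with a particular outcome model.

## 5 Theory

Except for the short Lemma 5.3, proofs are deferred to Appendix B.

**Unbiased values have large total error.** The first two results need no smoothness assumption.

**Theorem 5.1 (Cost of unbiasedness).** *Let $A=A^K$ be any KNN matrix.*

*(a) Suppose $\hat{\mathbf s}$ is integrable with $\mathbb E\hat{\mathbf s}=A\mathbf r$ for all $\mathbf r$ in a nonempty open subset of $(0,1)^N$. Then for every $\mathbf r\in[0,1]^N$,*
$$\mathbb E\|\hat{\mathbf s}-A\mathbf r\|_1\ge2\sum_iA_{ii}\,r_i(1-r_i). \tag{3}$$

*(b) SHADE with any fixed $\hat m$ and $\hat\pi>0$ has error at least $\sum_iA_{ii}(\pi_i/\hat\pi_i)\min(r_i,1-r_i)$.*

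*(c) If $\pi_{\min}:=\min_i\pi_i>0$, then SHADE with $\hat m=\mathbf r$ and $\hat\pi=\pi$ has error at most the right side of (3) plus $3/(2\sqrt{K\pi_{\min}})$.*

When all $r_i\in[\alpha,1-\alpha]$, the bound (3) is at least $2\alpha(1-\alpha)\ln(N/K)$. Thus SHADE with true nuisances is close to the best unbiased method, and the error of that whole class diverges as $N/K$ grows.

The second-order bias bound of SHADE also has no analogue for the error. The next result shows that, for every estimator, the worst-case error is first order in the outcome-model error, even with exact propensities.

**Proposition 5.2 (A black-box outcome model).** *Let $A=A^K$, $0<\Delta<1/2$, and let $\hat m\in[\Delta,1-\Delta]^N$ be fixed. With $\pi$ known,*
$$(1-2\Delta)\Delta\Lambda_K\le\inf_{\hat{\mathbf s}}\sup_{\|\mathbf r-\hat m\|_\infty\le\Delta}\mathbb E\|\hat{\mathbf s}-A\mathbf r\|_1\le\Delta(\Lambda_K+1).$$
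*The estimator $A\hat m$, which ignores the log, satisfies the upper bound.*

**Efficiency localizes the error.** At least half the effect of a nonnegative perturbation falls on the perturbed points.

**Lemma 5.3 (Localization).** *If $A$ is competitive and $f\ge0$, then*
$$\|Af\|_1\le2\sum_{i:f_i>0}|(Af)_i|\qquad\text{and}\qquad\|Af\|_1\le2\sum_iA_{ii}f_i .$$

*Proof.* The column sums give $\sum_i(Af)_i\ge0$, so $\|Af\|_1\le2\sum_i[(Af)_i]_+$. The signs of the entries give $[(Af)_i]_+\le A_{ii}f_i$, which vanishes where $f_i=0$. □

The size of the largest perturbation below the resolution is measured by
$$\Psi(h)=\max\{\|A\delta\|_1:\ \delta\text{ Lipschitz},\ |\delta_i|\le\eta h_i\text{ for all }i\}.$$

**Theorem 5.4 (Minimax error of every instance).** *There is an absolute constant $C$ such that, under Assumption 1, for every $\pi\in[0,1]^N$ and every competitive $A$, the estimator (2) satisfies*
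$$\frac{\Psi(h)}{128}\ \le\ \mathcal R(A)\ \le\ \sup_{\mathbf r\in\mathcal F}\mathbb E\|A\hat{\mathbf r}-A\mathbf r\|_1\ \le\ Cd\,\Psi(h).$$

No use of propensities or queries can therefore improve the worst-case error of (2) by more than a factor $O(d)$. The lower bound needs more than a two-point argument, since the maximizing $\delta$ may be spread over the whole catalog and be easy to detect. We cut it into nonnegative local pieces that are hard to detect, and Lemma 5.3 shows that their costs add.

**An explicit formula.** For a KNN matrix, let $n_i=|B(i,h_i)|$ and
$$G=\sum_ih_i\gamma_i,\qquad\gamma_i=\mathbb E_q\frac1{\max\{K,\ \mathrm{rk}_q(i),\ n_i\}}.$$
The weight $\gamma_i$ is the diagonal entry of $A$ after $K$ is raised to at least the number of points within the resolution of $i$.

**Assumption 2 (Regular catalog).** The queries lie in a metric space containing $(X,\rho)$ and order the points by distance. There are $D>0$ and $c_0\ge1$ such that all query–point distances are at most $c_0$ and, for every point or query $z$,
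$$c_0^{-1}Nt^D\le|B(z,t)|\le c_0Nt^D\qquad\text{for }t_0:=N^{-1/(D+1)}\le t\le1 .$$

A fine grid in $[0,1]^m$ with $\rho=\|\mathbf x-\mathbf x'\|^\beta$ satisfies this with $D=m/\beta$, for any queries in the cube. Under Assumption 2, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the meaning of "large $N$", depend only on $(d,D,c_0)$.

**Theorem 5.5 (Minimax error under arbitrary exposure).** *Under Assumption 1, for every $\pi\in[0,1]^N$ and every KNN matrix:*

*(a) $\mathcal R(A^K)\ge cG/d$ for an absolute constant $c>0$;*

*(b) if Assumption 2 holds and $N$ is large, then $\mathcal R(A^K)\asymp G$.*

Exposure enters $G$ only through its totals over balls. A never-shown point is therefore inexpensive to value if its neighbors are shown.

**How much does the game amplify regression error?** Suppose $p/c_0\le\pi_i\le p\le1$ for all $i$, and $n:=Np\ge1$. Set
$$\bar h=n^{-1/(D+2)},\qquad k=\max\{K,\lceil N\bar h^D\rceil\},\qquad\mu_i=A^k_{ii}/\Lambda_k .$$
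Then $\mu$ is a probability vector. Let $\mathcal R_{\rm rel}=\inf_{\tilde{\mathbf r}}\sup_{\mathbf r\in\mathcal F}\mathbb E\sum_i\mu_i|\tilde r_i-r_i|$ be the minimax mean absolute error for relevance itself.

**Corollary 5.6 (Amplification factor).** *Under Assumptions 1 and 2, with propensities as above and $N$ large, $\mathcal R_{\rm rel}\asymp\bar h$ and*
$$\mathcal R(A^K)\asymp n^{-\frac1{D+2}}\Big(1+\ln\min\Big\{n,\frac NK\Big\}\Big),\qquad \frac{\mathcal R(A^K)}{\mathcal R_{\rm rel}}=\min\Big\{\ln\frac NK,\ \frac D{D+2}\ln n\Big\}+O(1).$$

Anonymous (2026) shows that the recursion contracts in $\ell_\infty$ for $K\ge2$. In total error it amplifies by a logarithm, with the same leading constant for one query as for infinitely many.

## 6 EXAMPLES

### 6.1 SHADE AGAINST THE OPTIMUM

Take $\mathbf r\equiv1/2$. By (1), $s_i^\star=1/(2N)$, while (3) equals $\Lambda_K/2$. For $N=10^6$ and $K=10$ we have $\Lambda_K>12.4$, which gives the figure in the introduction.

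Now fix $K$ and a common positive propensity, and let a regular catalog grow. At $\mathbf r\equiv1/2$, SHADE with both nuisances exact has error $\frac12\ln N+O(1)$. The estimator (2) has worst-case error of order $N^{-1/(D+2)}\ln N$ over $\mathcal F$. In this setting the worst-case error can be reduced below that of SHADE by a factor of order $N^{1/(D+2)}$, and no further.

### 6.2 Is the lower bound specific to Shapley values?

The debiasing guarantees of Anonymous (2026, Corollary 5.2) hold for all semivalues. Our minimax lower bound does not extend to all of them. Banzhaf values (Wang & Jia, 2023) average marginal contributions over uniformly random coalitions and do not conserve credit. A few points can then shift the values of many others by far more than they shift their own.

**Proposition 6.1.** *For arbitrarily large $N$, there is an instance on the real line, with one query and $\pi\equiv1$, whose KNN-Banzhaf matrix $A^{\rm Bz}$ has $\mathcal R(A^{\rm Bz})=O(N^{-1/4})$. For this matrix, both $\Psi(h)$ and the worst-case error of $A^{\rm Bz}\hat{\mathbf r}$ are bounded below by a positive absolute constant.*

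## 7 Conclusion

For individual KNN-Shapley values and relevance bounded away from 0 and 1, unbiasedness forces a total error that grows like $\ln(N/K)$. For Lipschitz relevance, local averaging followed by the exact recursion is minimax within a factor $O(d)$ on every instance. On regular catalogs, the attainable error is determined by the exposure around each point, weighted by its reciprocal rank truncated at the resolution of the log.

# APPENDIX

## A Limitations and future work

Our loss concerns individual values. In a sum over a large group, such as the tail share measured by Anonymous (2026), noise can cancel and unbiasedness can help. Our results do not conflict with those measurements.

The estimator (2) needs the metric, including its scale, and does not exploit smoothness beyond Lipschitz. Our absolute constants in Theorems 5.4 and 5.5 are large and have not been optimized. We do not know whether the factor $d$ in Theorem 5.4 is necessary.

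## B PROOFS

### B.1 Proof of Theorem 5.1 (cost of unbiasedness)

We first record a noise bound. For $1\le k\le N$, let $W^k=\mathrm{diag}(A^k)-A^k$. If the $\xi_j$ are independent and centered, with variances at most $V$, then
$$\mathbb E\|W^k\xi\|_1\le3\sqrt{V/k}. \tag{4}$$
By convexity it suffices to treat one query. With $m=\max(i,k)$, the entry of rank $i$ has variance at most $V\sum_{j>m}(j(j-1))^{-2}\le Vm^{-3}$. Since $\sum_i\max(i,k)^{-3/2}\le3k^{-1/2}$, (4) follows.

**(a)** Let $T(\mathbf y)=\mathbb E[\hat{\mathbf s}\mid\mathbf y]$, conditioning on all labels, observed or not. This function does not depend on $\mathbf r$. Its mean
$$\sum_{\mathbf y}T(\mathbf y)\prod_jr_j^{y_j}(1-r_j)^{1-y_j}$$
is a polynomial in $\mathbf r$ that equals $A\mathbf r$ on an open set, and hence everywhere. Evaluating it at the vertices of the cube gives $T(\mathbf y)=A\mathbf y$. Therefore
$$\mathbb E[\hat s_i-s_i^\star\mid y_i]=A_{ii}(y_i-r_i).$$
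Jensen's inequality gives $\mathbb E|\hat s_i-s_i^\star|\ge2A_{ii}r_i(1-r_i)$. Sum over $i$.

**(b)** Condition on all observations except the $i$th. Then $\hat s_i-s_i^\star$ is $A_{ii}v_i^{\rm DR}$ plus a constant. Its values after a click and after an exposed non-click differ by $A_{ii}/\hat\pi_i$. Each of these events has probability at least $\pi_i\min(r_i,1-r_i)$, which gives the claim.

**(c)** Here $\xi_i=v_i^{\rm DR}-r_i=e_i(y_i-r_i)/\pi_i$. It is centered, has $\mathbb E|\xi_i|=2r_i(1-r_i)$, and has variance at most $1/(4\pi_{\min})$. Write $A\xi=\mathrm{diag}(A)\xi-W^K\xi$ and apply (4). □

### B.2 Proof of Proposition 5.2 (black-box outcome model)

*Lower bound.* Draw $\mathbf r=\hat m+\Delta\epsilon$ with independent uniform signs. Flipping $\epsilon_i$ changes $s_i^\star$ by $2\Delta A_{ii}$. It changes the law of the log by $2\Delta\pi_i$ in total variation. The two expected errors in coordinate $i$ thus sum to at least $2\Delta A_{ii}(1-2\Delta)$. Average over $\epsilon$ and sum over $i$.

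*Upper bound.* By convexity, it suffices to prove $\|A_q^K\delta\|_1\le\Lambda_K+1$ for one query and $\delta\in\{\pm1\}^N$. This is immediate if $K=N$, so let $K<N$. By (1), $(A_q^K\delta)_i$ has the sign of $\delta_i$. Put $c_j=1/(j(j-1))$ and $P_j=\sum_{i\le j}\delta_{(i)}$. Then
$$\|A_q^K\delta\|_1=\delta^\top A_q^K\delta=\Lambda_K-\sum_{j>K}c_j\delta_{(j)}P_{j-1}=\Lambda_K-\frac12\sum_{j>K}c_j\big(P_j^2-P_{j-1}^2-1\big).$$
Since $c_j$ decreases, summation by parts gives $\sum_{j>K}c_j(P_j^2-P_{j-1}^2)\ge-c_{K+1}P_K^2\ge-1$. Also $\sum_{j>K}c_j\le1$. □

### B.3 Properties of the resolution and the cells

The inclusion $B(i,t)\subseteq B(j,t+\rho(i,j))$ shows that $h(p)$ is Lipschitz, and $h_i(p)\ge N^{-1/2}$ because $p(X)\le N$. Writing $h_i=h_i(p)$, we also have
$$h_i^2\,p(B(i,h_i))\ge1\ \text{ if }h_i<1,\qquad\qquad h_i^2\,p(B(i,h_i/4))\le1. \tag{5}$$
The first inequality follows by right-continuity in $t$. For the second, let $t\uparrow h_i$ in $t^2p(B(i,t))<1$.

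For the rest of this subsection, the cells are built from an arbitrary Lipschitz $h:X\to(0,1]$. Let $S_b=B(b,h_b/4)$. On $S_b$ we have $\frac34h_b\le h_i\le\frac54h_b$.

**Lemma B.1 (Cells).**

*(i) For each $(\theta,\prec)$, the $\psi_b$ are Lipschitz, are at most $\eta h$, and have disjoint supports contained in the respective $S_b$.*

*(ii) Each point lies in at most $2^{5d}$ of the sets $S_b$.*

*(iii) For each $i$, with probability at least $1/2$ some $\psi_b(i)$ equals $\eta h_i$.*

*(iv) The function $\sigma$ is Lipschitz, and $\eta h/2\le\sigma\le\eta h$.*

*Proof.* (i) Minima and positive parts preserve the Lipschitz property. If $\psi_c(i)>0$, then $\rho(i,c)<\theta h_c$. Hence $i\in S_c$, and $\psi_b(i)=0$ for every $b\succ c$.

(ii) Let $J_i$ be the set of centers with $\rho(i,b)\le h_b/2$. They satisfy $\frac23h_i\le h_b\le2h_i$. They therefore lie in $B(i,h_i)$ and are more than $h_i/12$ apart. That ball is covered by at most $2^{5d}$ balls of radius $h_i/32$, each holding at most one of them. So $|J_i|\le2^{5d}$.

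(iii) Say that $b$ *reaches* $i$ if $\theta\ge\alpha_b:=(\rho(i,b)-\eta h_i)/h_b$. Some center reaches $i$, because the balls $B(b,h_b/8)$ cover $X$. A reaching center satisfies $\rho(i,b)\le h_b/4+\eta(h_b+\rho(i,b))$, so it belongs to $J_i$.

Let $b$ be the first reaching center under $\prec$. Then $\psi_b(i)=\eta h_i$ unless $\theta\in[\alpha_b,\alpha_b+2\eta h_i/h_b)$. For each fixed $b\in J_i$, this interval has length at most $3\eta$ and probability at most $24\eta$.

List $J_i$ in increasing order of $\alpha_b$. If $\theta$ lies in the interval of the $l$th center, the first $l$ centers all reach $i$. The $l$th is then first under $\prec$ with probability at most $1/l$. The failure probability is therefore at most
$$24\eta\sum_{l\le|J_i|}\frac1l\le24\eta(1+5d\ln2)\le\frac12 .$$

(iv) By (i), $\sum_b\psi_b=\max_b\psi_b$ is Lipschitz and at most $\eta h$. Take expectations and use (iii). □

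For a competitive $A$, define the local costs
$$\omega_b=\max\{\|Af\|_1:\ f\text{ Lipschitz},\ 0\le f\le\psi_b\},\qquad\bar\omega_b=\mathbb E_{\theta,\prec}\,\omega_b,\qquad\Omega(h)=\sum_b\bar\omega_b .$$

**Lemma B.2 (Local pieces).** *If $g$ is Lipschitz and $|g|\le Z\eta h$ on $S_b$ for some $Z\ge1$, then $\|A(\phi_bg)\|_1\le16Z\bar\omega_b$. Moreover,*
$$\Omega(h)/4\le\Psi(h)\le16\,\Omega(h). \tag{6}$$

*Proof.* First let $g\ge0$, and put $u=g/\sigma$. Then $0\le u\le2Z$ on $S_b$, and $\phi_bg=\mathbb E[\psi_bu]$. For $i,j\in S_b$,
$$\sigma_i|u_i-u_j|=|g_i-g_j+u_j(\sigma_j-\sigma_i)|\le(1+2Z)\rho(i,j).$$
Since $\psi_b(i)\le2\sigma_i$, it follows that
$$|\psi_b(i)u_i-\psi_b(j)u_j|\le u_j\rho(i,j)+\psi_b(i)|u_i-u_j|\le8Z\rho(i,j).$$
If $i\in S_b$ and $j\notin S_b$, then $\psi_b(j)=0$ and $\psi_b(i)u_i\le2Z\rho(i,j)$. Thus $\psi_bu/(8Z)$ is feasible in the definition of $\omega_b$. Convexity gives $\|A(\phi_bg)\|_1\le8Z\bar\omega_b$. For signed $g$, apply this to its positive and negative parts.

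Writing $\delta=\sum_b\phi_b\delta$ and taking $Z=1$ gives $\Psi(h)\le16\Omega(h)$.

For the other inequality, fix $(\theta,\prec)$ and let $f_b$ attain $\omega_b$. For signs $\epsilon_b$, put
$$\delta^\epsilon=\tfrac12\sum_b\epsilon_bf_b. \tag{7}$$
The supports are disjoint, so $2\delta^\epsilon$ is a difference of two maxima of Lipschitz functions. Hence $\delta^\epsilon$ is Lipschitz, and $|\delta^\epsilon|\le\eta h$. For independent uniform signs, Jensen's inequality conditional on $\epsilon_b$ gives $\mathbb E_\epsilon|(A\delta^\epsilon)_i|\ge\frac12|(Af_b)_i|$. Sum over $i\in\operatorname{supp}f_b$ and then over $b$. Lemma 5.3 yields $\Psi(h)\ge\frac14\sum_b\omega_b$. Finally, average over $(\theta,\prec)$. □

### B.4 Proof of Theorem 5.4 (minimax error of every instance)

*Lower bound.* Build the cells from $h=h(\pi)$, fix $(\theta,\prec)$, and set $\mathbf r^\epsilon=\frac12+\delta^\epsilon$ as in (7). Since $f_b\le\frac54\eta h_b\le h_b/4$, these vectors lie in $\mathcal F\cap[3/8,5/8]^N$.

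Let $\epsilon,\epsilon'$ differ only at $b$, so that $\mathbf r^\epsilon-\mathbf r^{\epsilon'}=\pm f_b$. The Kullback–Leibler divergence between Bernoulli laws with means $a,a'$ is at most $(a-a')^2/(a'(1-a'))$. By (5), the divergence between the two laws of the log is at most
$$\frac{64}{15}\sum_j\pi_jf_b(j)^2\le\frac4{15}h_b^2\,\pi(S_b)\le\frac4{15}.$$
By Pinsker's inequality, their total variation distance is below $1/2$.

For any estimator, let $L_b(\epsilon)=\sum_{i\in\operatorname{supp}f_b}|\hat s_i-(A\mathbf r^\epsilon)_i|$. The triangle inequality and Lemma 5.3 give $L_b(\epsilon)+L_b(\epsilon')\ge\omega_b/2$ for every output. Hence
$$\mathbb E_{\mathbf r^\epsilon}L_b(\epsilon)+\mathbb E_{\mathbf r^{\epsilon'}}L_b(\epsilon')\ge\omega_b/4 .$$
Averaging over $\epsilon$ and summing over the disjoint supports gives $\mathcal R(A)\ge\frac18\sum_b\omega_b$. Averaging over $(\theta,\prec)$ and using (6),
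$$\mathcal R(A)\ge\Omega(h)/8\ge\Psi(h)/128. \tag{8}$$

*Upper bound given the exposures.* Condition on $e$ and use the cells built from $\hat h$. If $\hat h_b<1$, then by (5) $\bar y_b$ averages at least $\hat h_b^{-2}$ independent labels whose means are within $\hat h_b$ of $r_b$. So
$$\mathbb E\big[|\bar y_b-r_b|\,\big|\,e\big]\le\tfrac32\hat h_b .$$
This also holds if $\hat h_b=1$.

We have $\hat{\mathbf r}-\mathbf r=\sum_b\phi_b(\bar y_b-\mathbf r)$. The Lipschitz function $\bar y_b-\mathbf r$ satisfies the hypothesis of Lemma B.2 with
$$Z_b=\frac{|\bar y_b-r_b|+\hat h_b/4}{\frac34\eta\hat h_b}\ge1,\qquad\mathbb E[Z_b\mid e]\le\frac7{3\eta}.$$
That lemma and (6) give
$$\mathbb E\big[\|A\hat{\mathbf r}-A\mathbf r\|_1\,\big|\,e\big]\le\frac{112}{3\eta}\Omega(\hat h)\le\frac{150}\eta\Psi(\hat h). \tag{9}$$

*Averaging over the exposures.* Return to the cells built from $h$. We claim that $\mathbb E\hat h_b\le6h_b$. This is clear if $h_b=1$. Otherwise, $e(B(b,h_b))$ has mean $M\ge h_b^{-2}$ and variance at most $M$. By Chebyshev's inequality, it is at least $M/2$ except with probability at most $4h_b^2$. When it is, $\hat h_b\le\sqrt2h_b$. Hence $\mathbb E\hat h_b\le\sqrt2h_b+4h_b^2\le6h_b$.

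On $S_b$ we have $\hat h\le\hat h_b+h_b/4\le Z_b'h$, where $Z_b'=1+\frac43\hat h_b/h_b$ has mean at most $9$. Apply Lemma B.2 to the pieces $\phi_b\delta$ of any Lipschitz $\delta$ with $|\delta|\le\eta\hat h$. This gives $\Psi(\hat h)\le16\sum_bZ_b'\bar\omega_b$. These $\bar\omega_b$ do not depend on $e$, so
$$\mathbb E\Psi(\hat h)\le144\,\Omega(h)\le576\,\Psi(h).$$
Combining this with (9) and $1/\eta=250d$ completes the proof. □

### B.5 Proof of Theorem 5.5 (arbitrary exposure)

**(a)** Let $A=A^K$, put $w_{ij}=-A_{ij}\ge0$ for $i\ne j$, and let $\kappa_i\ge0$ be the column sums. Since the rows sum to $1/N$, expanding the squares gives
$$f^\top Af=\frac12\sum_{i\ne j}w_{ij}(f_i-f_j)^2+\frac12\sum_i\Big(\frac1N+\kappa_i\Big)f_i^2 .$$
If $f$ is supported in $S$, it follows that
$$f^\top Af\ge\frac12\sum_{i\in S}f_i^2\Big(\frac1N+\sum_{j\notin S}w_{ij}\Big)\ge\frac12\sum_{i\in S}f_i^2\ \mathbb E_q\frac1{\max(K,\mathrm{rk}_q(i))+|S|}. \tag{10}$$
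For the last step, fix a query and let $m=\max(K,\mathrm{rk}_q(i))$. The nonzero weights in row $i$ are the decreasing numbers $1/(j(j-1))$ for $m<j\le N$. Deleting at most $|S|$ of them and adding $1/N$ leaves at least $1/(m+|S|)$, by telescoping.

Take $f=\psi_b$ and $S=S_b$. For $i\in S_b$ we have $S_b\subseteq B(i,h_i)$, so $|S_b|\le n_i$ and the expectation in (10) is at least $\gamma_i/2$. Also $\psi_b\le\frac54\eta h_b$ and $h_b\le\frac43h_i$. Therefore
$$\omega_b\ge\|A\psi_b\|_1\ge\frac{\psi_b^\top A\psi_b}{\frac54\eta h_b}\ge\frac3{20\eta}\sum_i\frac{\psi_b(i)^2\gamma_i}{h_i}.$$
Lemma B.1(iii) gives $\sum_b\mathbb E\psi_b(i)^2\ge\eta^2h_i^2/2$. Hence $\Omega(h)\ge3\eta G/40$, and (8) proves (a).

**(b)** We first derive three consequences of Assumption 2. Its upper bound on ball sizes holds trivially for $t>1$ as well.

*Resolution.* If $h_i<1$, then (5) gives $1\le c_0N\max(h_i,t_0)^{D+2}$. For large $N$, $(c_0N)^{-1/(D+2)}\ge4t_0\ln N$. So every point has $h_i\ge4t_0\ln N$, and
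$$n_i\asymp|S_b|\asymp Nh_b^D\qquad\text{for }i\in S_b. \tag{11}$$

*Distances.* For every query,
$$\rho(q,(j))\lesssim t_0+(j/N)^{1/D}. \tag{12}$$
Indeed, let $t=\max\{t_0,(c_0j/N)^{1/D}\}$. If $t\le1$, the ball $B(q,t)$ contains at least $j$ points. Otherwise $\rho(q,(j))\le c_0\le c_0t$.

*Raising $K$.* Let $K\le k\le N$ and let $f$ be Lipschitz. For $i<j$ we have $|f_{(i)}-f_{(j)}|\le2\rho(q,(j))$. By (1) and (12),
$$\|(A_q^K-A_q^k)f\|_1\le\sum_{K<j\le k}\sum_{i<j}\frac{|f_{(i)}-f_{(j)}|}{j(j-1)}\lesssim t_0\ln N+(k/N)^{1/D}. \tag{13}$$

Now fix a center $b$, a query $q$, and a Lipschitz $f$ with $0\le f\le\psi_b$. Put $k=\max(K,n_b)$ and
$$\Gamma_q=\sum_{i\in S_b}\frac1{\max\{K,\mathrm{rk}_q(i),n_i\}}.$$
The second inequality of Lemma 5.3 and (11) give $\|A_q^kf\|_1\lesssim h_b\Gamma_q$.

Suppose $(A_q^K-A_q^k)f\ne0$. The double sum in (13) is then nonzero, so $k=n_b>K$ and some point of $S_b$ has rank at most $n_b$. By (11) and (12), that point lies within $O(h_b)$ of $q$, and hence so does all of $S_b$. Every point of $S_b$ therefore has rank $O(Nh_b^D)$, and (11) gives $\Gamma_q\gtrsim1$. The right side of (13) is $O(h_b)$, and so it is $O(h_b\Gamma_q)$.

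In both cases $\|A_q^Kf\|_1\lesssim h_b\Gamma_q$. Averaging over queries gives $\omega_b\lesssim\sum_{i\in S_b}h_i\gamma_i$. By Lemma B.1(ii), $\Omega(h)\lesssim G$. Theorem 5.4 and (6) give $\mathcal R(A^K)\lesssim G$, and (a) gives the reverse inequality. □

### B.6 Proof of Corollary 5.6 (amplification factor)

For $t_0\le t\le1$ we have $t^2\pi(B(i,t))\asymp nt^{D+2}$. Since $h_i\ge4t_0\ln N$, this gives $h_i\asymp\bar h$ and $n_i\asymp N\bar h^D$. Thus $G\asymp\bar h\Lambda_k$, where $\Lambda_k\ge1$ and
$$\Lambda_k=\min\Big\{\ln\frac NK,\ \frac D{D+2}\ln n\Big\}+O(1).$$
Theorem 5.5 gives the stated rate.

The matrix $\mathrm{diag}(\mu)$ is competitive and invertible, and its minimax error is $\mathcal R_{\rm rel}$. Since $\eta h$ is Lipschitz, this matrix has $\Psi(h)=\eta\sum_i\mu_ih_i$. Theorem 5.4 gives $\mathcal R_{\rm rel}\asymp\bar h$.

For the ratio, let $v_i=\ell_i/\pi_i$, which has mean $r_i$ and variance at most $c_0/p$. Then
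$$A^K\mathbf r=\Lambda_k\,\mathrm{diag}(\mu)\,\mathbf r-W^k\mathbf v+\zeta,\qquad\zeta=(A^K-A^k)\mathbf r+W^k(\mathbf v-\mathbf r).$$
The first term of $\zeta$ is zero if $k=K$. Otherwise its $\ell_1$ norm is $O(\bar h)$ by (13). The second term has expected norm $O(\bar h)$ by (4), because $kp\ge n\bar h^D=\bar h^{-2}$. So $\mathbb E\|\zeta\|_1=O(\bar h)$ uniformly over $\mathcal F$.

The vector $W^k\mathbf v$ is a statistic when $\pi$ is known. Hence
$$\tilde{\mathbf r}\ \longmapsto\ \Lambda_k\,\mathrm{diag}(\mu)\,\tilde{\mathbf r}-W^k\mathbf v$$
is a bijection between estimators of relevance and estimators of value. The error of the image is $\Lambda_k\,\mathrm{diag}(\mu)(\tilde{\mathbf r}-\mathbf r)-\zeta$. It follows that $|\mathcal R(A^K)-\Lambda_k\mathcal R_{\rm rel}|=O(\bar h)$. Divide by $\mathcal R_{\rm rel}\asymp\bar h$. □

### B.7 Proof of Proposition 6.1 (Banzhaf values)

Let $m\ge2$, $K=m^2$ and $N=2K+m$. Place the query at $0$, place $2K$ distinct *near* points in $[0,1/m]$, and place $m$ *far* points at $2,\dots,m+1$. We can take $d=2$, and all constants below are absolute. Index the points by rank.

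Adding $i$ to a coalition evicts $j>i$ exactly when the coalition contains $j$ and $K-1$ of the other $j-2$ points before $j$. Hence
$$A^{\rm Bz}_{ij}=-\frac1{2K}\,\mathbb P\big(\mathrm{Bin}(j-2,\tfrac12)=K-1\big)\qquad(i<j).$$
Entries with $i>j$ vanish, diagonal entries lie in $[0,1/K]$, and each row has absolute sum at most $2/K$. If $j$ is far, then $K-1$ is within $m/2$ of the binomial mean, and the standard deviation has order $m$. Stirling's formula gives $-A^{\rm Bz}_{ij}\asymp m^{-3}$ for all $i<j$. Summing over near rows,
$$\|A^{\rm Bz}\mathbf 1_{\rm far}\|_1\gtrsim m^2\cdot m\cdot m^{-3}=1 .$$

Far points have $h_j=1$, and $\eta\mathbf 1_{\rm far}$ is Lipschitz, so $\Psi(h)\gtrsim1$. Near points have $\hat h_i=h_i\le1/m$, and each far point is alone in its cell. At $\mathbf r=0$, the estimator (2) therefore gives $\hat{\mathbf r}=\frac12\mathbf 1_{\rm far}$, and its error is also bounded below by a constant.

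For the upper bound, use $A^{\rm Bz}\mathbf v$, where $v_i$ is the mean near label for near $i$ and $v_j=y_j$ for far $j$. Split $\mathbf v-\mathbf r$ into its near and far parts.

The near part has expected sup norm $O(1/m)$. It contributes $O(NK^{-1}m^{-1})=O(1/m)$ to the error.

The far part has independent, centered, bounded entries. Through the diagonal it contributes at most $m/K=1/m$. Through the off-diagonal entries, it contributes a term of standard deviation $O(\sqrt m\,m^{-3})$ to each of $O(m^2)$ rows.

The total is $O(m^{-1/2})=O(N^{-1/4})$, uniformly over $\mathcal F$. □
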